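\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newtheorem{assum}{A}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reb}{\mathrm{Rebuild}}
\allowdisplaybreaks

\title{The Function Query Complexity of Zeroth-Order Non-Convex Optimization with Weight Decay and Low Effective Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random zeroth-order (ZO) methods find an $\epsilon$-stationary point of an $L$-smooth function with initial gap $\Delta$ and Hessian trace norm at most $kL$ in $\cO(kL\Delta/\epsilon^2)$ queries, whatever the dimension $d$. We study what remains of this advantage after adding the simplest regularizer, weight decay $\frac\lambda2\|x\|^2$. Suppose that the Hessians also have effective rank $k$ in a uniform Gaussian sense, that $k$ is at least polylogarithmic, and that $\max\{kL/d,8\epsilon^2/\Delta\}\le\lambda\le cL$ for a constant $c$. We prove that the optimal query complexity of a single black-box function is then, up to constant factors,
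\[
d+\min\{d\lambda,\;L\sqrt{kd}\}\,\Delta/\epsilon^2 .
\]
Thus weight decay rules out dimension-free rates, but the factor multiplying $\epsilon^{-2}$ grows only as $\sqrt d$. Our algorithm simulates weight decay by subtracting a randomly lagged directional derivative, and it has no error floor. Under the trace-norm bound alone, we obtain $\tilde\cO(d+k^{1/4}d^{3/4}L\Delta/\epsilon^2)$ queries for every $\lambda\le L$. For sums of $n$ components with bounded $k$ and $L/\lambda$, we obtain $\tilde\cO(nd+\sqrt{nd}\,L\Delta/\epsilon^2)$.
\end{abstract}

\section{Introduction}

We consider the regularized problem
\begin{equation}\label{problem}
\min_{x\in\R^d}\Big\{F(x)=f(x)+\frac\lambda2\|x\|^2=\frac1n\sum_{i=1}^nf_i(x)+\frac\lambda2\|x\|^2\Big\},
\end{equation}
where each $f_i$ is $L$-smooth, possibly non-convex, and accessible only through its values. We take $0<\lambda\le L$, since $F$ is strongly convex for larger $\lambda$. The \emph{function query complexity} (FQC) is the number of component values needed to reach $\|\nabla F(x)\|\le\epsilon$. We write $\Delta$ for the initial gap and $T=L\Delta/\epsilon^2$.

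A random ZO estimator costs $\cO(1)$ queries, while a coordinate estimator costs $\cO(d)$. \citet{gu} asked whether this saving can lower the FQC of regularized problems, so that $d$ no longer multiplies the first-order cost. Their stated rate $\tilde\cO((n+d)/\epsilon^2)$ applies only above an error floor $G_*^2$, determined by the gradient of the smooth part at the solutions of their subproblems. For \eqref{problem} this gradient has norm $\lambda\|x\|$, which does not vanish with $\epsilon$.

For general smooth functions no saving is possible, because $\Omega(dT)$ queries are needed in high dimension \citep{xia}. Random estimators do win when the Hessian has effective rank $k\ll d$. Without a regularizer, $\cO(kT)$ values then suffice \citep{mezo,yue,peng}. The question of \citet{gu} therefore becomes whether this gain survives regularization. Weight decay is already a difficult case. It adds $d\lambda$ to the Hessian trace, so the existing analyses bring back a factor $d$. On the other hand, the regularizer is known, and one might expect a better algorithm to handle it for free, as first-order methods do.

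We show that the answer lies strictly between these two possibilities. The cost of weight decay grows linearly in $\lambda$ up to the threshold
\[
\lambda_*=L\sqrt{k/d},
\]
and then saturates at $\sqrt{kd}\,T$. Table~\ref{t1} compares the bounds.

\begin{table}[ht]
\centering\small
\caption{FQC for problem \eqref{problem}. A\ref{a1} bounds the Hessian trace norm, and A\ref{a2} is a uniform effective-rank condition. The lower bound also needs $k\ge C\log^2(dT)$.}\label{t1}
\begin{tabular}{lll}
\toprule
Method & Conditions & FQC\\
\midrule
PROX-ZO-SPIDER \citep{ji} & smoothness & $\cO(nd+d\sqrt n\,T)$\\
AdaptRdct-NC \citep{gu} & above the floor $G_*^2$ & $\tilde\cO((n+d)/\epsilon^2)$, as stated\\
Random search \citep{peng} & A\ref{a1} & $\cO(n(k+d\lambda/L)T)$\\
\midrule
ZO-Lag, Option I & A\ref{a1}, A\ref{a2}, $\lambda\ge\lambda_*$ & $\cO(nd+n\sqrt{kd}\,T)$\\
ZO-Lag, Option II & A\ref{a1}, A\ref{a2}, $\lambda\ge\lambda_*$ & $\cO(nd+\frac L\lambda\sqrt{nkd}\,T)$\\
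Lower bound & A\ref{a1}, A\ref{a2}, $\frac{8\epsilon^2}{\Delta}\le\lambda\le cL$ & $\Omega(d+\min\{\frac{d\lambda}L,\sqrt{kd}\}T)$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Novelties.}
\begin{itemize}
\item Our framework, ZO-Lag, follows a gradient descent trajectory without knowing its iterates. It queries noisy copies of them and pays for a coordinate estimator only when too much noise has accumulated. It does not learn the Hessian, and it has no error floor.
\item We prove a lower bound for all randomized algorithms with exact function values. For $n=1$, under A\ref{a1} and A\ref{a2}, it determines the FQC up to constants in the parameter range of Corollary~\ref{tight}.
\item Under A\ref{a1} alone, the Hessian may vary with the noise that the algorithm has accumulated. We control this dependence by showing that near-stationary points of \eqref{problem} carry little information. The upper bounds then lose a factor $(L/\lambda)\sqrt{\log(2nd)}$. We do not know whether this loss is necessary.
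\end{itemize}

\section{Related Work}

\textbf{Zeroth-Order Proximal Methods.} \citet{ji} combine coordinate estimators with the recursive gradient differences of \citet{fang}. The floor of random estimators can be removed by tracking the gradient \citep{sega,di,zivr}, but the resulting guarantees for general regularizers remain linear in $d$. Our balance between cheap differences and occasional expensive corrections is modeled on \citet{fang}. The use of an unobserved iterate sequence follows \citet{mania}.

\noindent\textbf{Effective Rank.} \citet{mezo} and \citet{yue} replace $d$ by spectral quantities of the Hessian. Pointwise trace conditions are treated in \citet{revisit} and \citet{peng}. The latter also prove that $kT$ is optimal when $kT\le d$. Applied to \eqref{problem}, these results charge the full trace $d\lambda$ of the regularizer. Our pointwise analysis uses Gaussian PAC-Bayesian smoothing \citep[see][]{catoni}. It is in the spirit of dimension bounds for attractors of dissipative systems \citep{cft}.

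\noindent\textbf{Lower Bounds.} \citet{xia} prove $\Omega(dT)$ for exact values when $d\gtrsim T\log T$. Our construction uses gates that hide later stages, as in \citet{carmon}, and a well with a moving center, as in \citet{xia}. Nested constructions that fit a long descent into few dimensions appear in \citet{ou} and \citet{xia}. The additional difficulty here is to make each stage cost $\Omega(d)$ queries while the black box has effective rank only $k$.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_*$ for the trace norm. The letter $Z$ denotes a standard Gaussian vector, and $c,C>0$ denote absolute constants that may change from line to line. The notation $\tilde\cO$ hides logarithms of $n$ and $d$. Throughout, $1\le k\le d$ and $T\ge1$.

\begin{definition}[FQC]
An algorithm knows $n,d,k,L,\lambda,\Delta,\epsilon$ and a point $x_0$ with $F(x_0)-\inf F\le\Delta$. It may randomize and may adaptively request exact values $f_i(x)$ anywhere in $\R^d$. It has FQC $q$ on a class if, on every instance, it makes at most $q$ queries and returns $x$ with $\|\nabla F(x)\|\le\epsilon$ with probability at least $2/3$.
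\end{definition}

\subsection{Assumptions}

\begin{assum}\label{a1}
Each $f_i$ is $C^2$, with $\|\nabla^2f_i(x)\|\le L$ and $\|\nabla^2f_i(x)\|_*\le kL$ for all $x$.
\end{assum}

\begin{assum}\label{a2}
Each $f_i$ satisfies $\E\sup_x\|\nabla^2f_i(x)Z\|^2\le kL^2$.
\end{assum}

A\ref{a1} implies the inequality in A\ref{a2} with the supremum outside the expectation. Both assumptions hold under the usual \emph{envelope} condition, namely $-H\preceq\nabla^2f_i(x)\preceq H$ with $H\preceq LI$ and $\operatorname{tr}H\le kL$. By Gaussian concentration they also hold, with $k$ increased by a constant factor, if the envelope changes from point to point among $e^k$ unknown matrices.

The best previous guarantee comes from treating $F$ as a single black box.

\begin{fact}[\citealp{peng}, Theorem 3.1 in its pointwise form]\label{plain}
Let $F$ be $L'$-smooth with $L'\Delta\ge\epsilon^2$. Suppose that the positive eigenvalues of $\nabla^2F(x)$ sum to at most $\tau\in[L',dL']$ at every $x$. Then $\cO(\tau\Delta/\epsilon^2)$ values of $F$ suffice to find an $\epsilon$-stationary point with probability at least $2/3$.
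\end{fact}

Taking $L'=L+\lambda$ and $\tau=kL+d\lambda$ gives FQC $\cO(n(k+d\lambda/L)T)$ under A\ref{a1}.

\subsection{ZO Gradient Estimation}

A \emph{probe} of $f_i$ at $y$ along $u$ is the quotient $[f_i(y+\mu u)-f_i(y)]/\mu$. It costs two queries and differs from $\ip{\nabla f_i(y)}u$ by at most $L\mu\|u\|^2/2$. The coordinate estimator consists of $d$ probes along the basis vectors. We write the algorithm with exact directional derivatives and implement each of them by a probe. Appendix A shows that a sufficiently small $\mu$, depending only on the known parameters, preserves the guarantee.

\section{The Zeroth-Order Lag Framework}

The framework needs one property. A Gaussian displacement should change the gradient only slightly, even at a point chosen after the displacement is known. Let
\[
D(x,\xi)=\frac1n\sum_{i=1}^n\|\nabla f_i(x+\xi)-\nabla f_i(x)\|^2 .
\]

\begin{definition}[Noise Sensitivity]\label{ns}
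Problem \eqref{problem} has noise sensitivity $\Lambda\ge L$ if, for every $x_0\in\R^d$ and $\sigma>0$, we have $\E W(\sigma Z)\le\Lambda^2\sigma^2$, where
\[
W(\xi)=\sup_x\Big[D(x,\xi)-\frac1{16}\|\nabla F(x)\|^2-\frac{L^2}{16nd}\|x-x_0\|^2\Big]_+ .
\]
\end{definition}

\subsection{Weight Decay as a Lagged Gradient}

Consider an epoch that starts at $x_0$ and probes at points $y_0,y_1,\dots$. Put $g_t=\nabla f(y_t)$ and $g_{-1}=-\lambda x_0$. Define the \emph{virtual iterates}
\begin{equation}\label{virtual}
x_{t+1}=x_t-\eta G_t,\qquad G_t=g_t+\lambda x_t .
\end{equation}
Computing them would cost $d$ probes per step. Let $\pi_t$ be the distribution on $\{-1,\dots,t-1\}$ given by
\[
\pi_t(-1)=(1-\eta\lambda)^t,\qquad\pi_t(j)=\eta\lambda(1-\eta\lambda)^{t-1-j}\quad(0\le j<t).
\]
Unrolling \eqref{virtual} gives
\begin{equation}\label{lag}
\lambda x_t=-\E_{j\sim\pi_t}g_j,\qquad G_t=\E_{j\sim\pi_t}[g_t-g_j].
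\end{equation}
Hence we can probe $G_t$ without knowing $x_t$. The large common part of $g_t$ and $g_j$, which causes the error floor, cancels in the difference.

We draw $j\sim\pi_t$ and probe one of the following vectors.

\noindent\textbf{Option I:} $\delta_t=g_t-g_j$.

\noindent\textbf{Option II:} For a uniform index $i$, $\delta_t=\nabla f_i(y_t)-\nabla f_i(y_j)$ if $j\ge0$, and $\delta_t=\nabla f_i(y_t)-\nabla f_i(x_0)+\nabla F(x_0)$ if $j=-1$. Here $\nabla F(x_0)$ is computed once per epoch.

Identity \eqref{lag} also lets us estimate any one virtual iterate with $\cO(nd)$ queries. Draw $j_0,\dots,j_b\sim\pi_t$ and $u_1,\dots,u_b\sim\cN(0,I)$ independently, with $b=64d$. Compute $g_{j_0}$ by the coordinate estimator, and set
\begin{equation}\label{rebuild}
\Reb(t)=-\frac1\lambda\Big(g_{j_0}+\frac1b\sum_{l=1}^b\ip{g_{j_l}-g_{j_0}}{u_l}u_l\Big).
\end{equation}

\subsection{ZO-Lag}

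Algorithm~\ref{algo} maintains a noisy copy $\hat x_t$ of $x_t$. The scalar $\Sigma_t$ records the accumulated noise variance per coordinate. The stopping threshold is randomized only to make the finite-difference analysis simple.

\begin{algorithm}[ht]
\caption{ZO-Lag}\label{algo}
\begin{algorithmic}[1]
\REQUIRE Point $x_0$, stepsize $\eta$, noise level $\sigma$, epoch length $N$, number of epochs $S$.
\FOR{each of $S$ epochs}
\STATE Set $\hat x_0=x_0$, $\Sigma_0=0$ and $\theta=N$.
\FOR{$t=0,\dots,N-1$}
\STATE Draw $\vartheta$ uniformly from $[\sigma/4,\sigma/2]$. If $\sqrt{\Sigma_t}>\vartheta$, set $\theta=t$ and leave this loop.
\STATE Set $y_t=\hat x_t+\sqrt{\sigma^2-\Sigma_t}\,Z_t$ with a fresh $Z_t\sim\cN(0,I)$.
\STATE Draw $u_t\sim\cN(0,I)$ and measure $a_t=\ip{\delta_t}{u_t}$ by Option I or II.
\STATE Set $\hat x_{t+1}=\hat x_t-\eta a_tu_t$ and $\Sigma_{t+1}=\Sigma_t+\eta^2a_t^2$.
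\ENDFOR
\STATE Use $\Reb(\theta)$ as the point $x_0$ of the next epoch.
\ENDFOR
\ENSURE $\Reb(\min\{t,\theta\})$ for a uniform epoch and a uniform $t\in\{0,\dots,N-1\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{framework}
Suppose A\ref{a1} holds, $\lambda_*\le\lambda\le L$, and \eqref{problem} has noise sensitivity $\Lambda$. Let $(N,\kappa)=(d,2)$ for Option I and $(N,\kappa)=(nd,3L/\lambda)$ for Option II. Choose
\[
\sigma=\frac{\epsilon}{60\Lambda},\qquad\eta=\frac1{100\kappa\Lambda\sqrt N},\qquad S=\Big\lceil\frac{\Delta}{\eta N\Lambda^2\sigma^2}\Big\rceil .
\]
Then Algorithm~\ref{algo} has FQC
\[
\cO\Big(nd+\frac{n\sqrt d\,\Lambda\Delta}{\epsilon^2}\Big)\ \text{with Option I},\qquad
\cO\Big(nd+\frac L\lambda\cdot\frac{\sqrt{nd}\,\Lambda\Delta}{\epsilon^2}\Big)\ \text{with Option II}.
\]
\end{theorem}

\begin{remark}
The queried points need not be nearly stationary. The distance $\|y_t-x_t\|$ is of order $\sigma\sqrt d$, so the gradient of the regularizer at $y_t$ can differ from that at $x_t$ by much more than $\epsilon$. The black box barely notices this displacement, and \eqref{lag} evaluates the regularizer at $x_t$ instead.
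\end{remark}

\section{Applications to Functions of Low Effective Rank}

\begin{theorem}\label{sensitivity}
Under A\ref{a1} and A\ref{a2}, problem \eqref{problem} has noise sensitivity $\Lambda=L\sqrt k$. Under A\ref{a1} alone, it has noise sensitivity $\Lambda=C(L^2/\lambda)\sqrt{k\log(2nd)}$.
\end{theorem}

Substituting these values into Theorem~\ref{framework} gives the following bounds.

\begin{corollary}\label{upper}
Let $\lambda_*\le\lambda\le L$. Under A\ref{a1} and A\ref{a2}, the better option of ZO-Lag has FQC
\[
\cO\Big(nd+\min\Big\{n,\frac L\lambda\sqrt n\Big\}\sqrt{kd}\,T\Big).
\]
Under A\ref{a1} alone, the same holds with the second term multiplied by $(L/\lambda)\sqrt{\log(2nd)}$.
\end{corollary}

\begin{remark}
For bounded $k$ and $L/\lambda$, the FQC is $\tilde\cO(nd+\sqrt{nd}\,T)$. Since $2\sqrt{nd}\le n+d$, this class admits the additive rate sought by \citet{gu}, with no floor, after an initial cost $nd$. (If $\lambda<\lambda_*$ here, then $d$ is bounded and PROX-ZO-SPIDER gives the same rate.)
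\end{remark}

\begin{corollary}\label{alllambda}
Let $n=1$ and suppose only A\ref{a1}. For every $0<\lambda\le L$, there is an algorithm with FQC $\cO\big(d+d^{3/4}(k\log 2d)^{1/4}\,T\big)$.
\end{corollary}

\begin{proof}
For $\lambda\le\lambda_*$, Fact~\ref{plain} gives $\cO(\sqrt{kd}\,T)$. Otherwise, use the better of Fact~\ref{plain} and Corollary~\ref{upper}. The minimum of $d\lambda/L$ and $(L/\lambda)\sqrt{kd\log2d}$ is at most their geometric mean.
\end{proof}

\section{Lower Bounds}

\begin{theorem}\label{lower}
There are absolute constants $c,C>0$ with the following property. Let $C\log^2(dT)\le k\le d$ and $8\epsilon^2/\Delta\le\lambda\le cL$. Every algorithm for \eqref{problem} under A\ref{a1} and A\ref{a2} has FQC at least
\[
c\Big(d+\min\{d\lambda,\;L\sqrt{kd}\}\frac{\Delta}{\epsilon^2}\Big),
\]
already for $n=1$. If $\lambda\le c\lambda_*$, this holds even when $f$ has a single envelope that is known to the algorithm.
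\end{theorem}

Fact~\ref{plain} matches this bound for $kL/d\le\lambda\le\lambda_*$, and Corollary~\ref{upper} matches it for $\lambda\ge\lambda_*$. This proves our main result.

\begin{corollary}\label{tight}
Let $n=1$, $C\log^2(dT)\le k\le d$ and $\max\{kL/d,8\epsilon^2/\Delta\}\le\lambda\le cL$. Under A\ref{a1} and A\ref{a2}, the optimal FQC is
\[
\Theta\Big(d+\min\{d\lambda,\;L\sqrt{kd}\}\frac{\Delta}{\epsilon^2}\Big).
\]
Under A\ref{a1} alone, the same formula holds for $\lambda\le\lambda_*$, and it holds within a factor $\cO(\sqrt{\log d})$ when $L/\lambda$ is bounded.
\end{corollary}

The lower bound transfers to two other standard regularizers, with stationarity measured by $\operatorname{dist}(0,\nabla f(x)+\partial r(x))$. The first is the one used in the experiments of \citet{gu}.

\begin{corollary}\label{others}
Under the conditions of Theorem~\ref{lower}, its bound holds for $r(x)=\lambda_1\|x\|_1+\frac\lambda2\|x\|^2$ with any $\lambda_1\ge0$. It also holds, at accuracy $\epsilon/2$ and in dimension $d+1$, when $r$ is the indicator of a sufficiently large Euclidean ball.
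\end{corollary}

\section{Conclusion}

A known quadratic regularizer changes the query complexity of ZO optimization. For functions of effective rank $k$, in the setting of Corollary~\ref{tight}, it raises the coefficient of $L\Delta/\epsilon^2$ from $k$ to $\min\{d\lambda/L,\sqrt{kd}\}$. Three questions remain open. Under A\ref{a1} alone, our bounds differ by a polynomial factor when $\lambda_*\ll\lambda\ll L$. We have not determined the optimal dependence on $n$. Finally, the algorithm relies on the linearity of \eqref{virtual}, so we have no upper bound matching Corollary~\ref{others}. Our results count exact queries only, and we have not optimized memory or numerical precision.

\section*{Appendix A: Proof of Theorem \ref{framework}}

We first use exact directional derivatives. Fix an epoch and condition on its starting point. Put $e_t^2=D(x_t,y_t-x_t)$, so that $\|G_t-\nabla F(x_t)\|\le e_t$. Define
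\[
A=\E\sum_{t<\theta}\|G_t\|^2,\quad\Gamma=\E\sum_{t<\theta}\|\nabla F(x_t)\|^2,\quad\cE=\E\sum_{t<\theta}e_t^2,\quad V=\E\sum_{t<\theta}\|\delta_t\|^2 .
\]
All four are finite, because gradients grow at most linearly and there are finitely many steps. Note that $V=\E\sum_{t<\theta}a_t^2$. Let $Q_t=\E_{j\sim\pi_t}\|g_j+\lambda x_t\|^2$ be the variance of $g_j$ under $\pi_t$.

\begin{lemma}\label{lvar}
We have $Q_\theta\le\eta\lambda\sum_{t<\theta}\|G_t\|^2$ and $\sum_{t<\theta}Q_t\le\sum_{t<\theta}\|G_t\|^2$. Moreover, $V\le\kappa^2(A+\cE)$.
\end{lemma}

\begin{proof}
The law $\pi_{t+1}$ is a mixture of $\pi_t$ and the point mass at $t$. Hence $Q_0=0$ and
\[
Q_{t+1}=(1-\eta\lambda)Q_t+\eta\lambda(1-\eta\lambda)\|G_t\|^2 .
\]
This gives the first two claims. Since $\E_j\|g_t-g_j\|^2=\|G_t\|^2+Q_t$, Option I has $V\le2A$.

For Option II, set $y_{-1}=x_{-1}=x_0$ and $e_{-1}=0$. The mean of $\delta_t$ over $i$ is $g_t-g_j$. Its variance is at most
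\[
\E_i\|\nabla f_i(y_t)-\nabla f_i(y_j)\|^2\le3\big(e_t^2+e_j^2+L^2\|x_t-x_j\|^2\big).
\]
For $j\ge0$ we have $\sum_t\pi_t(j)\le1$. Also, $j$ has the law of $\max\{t-l,-1\}$, where $l$ is geometric with parameter $\eta\lambda$, so that $\E l^2\le2/(\eta\lambda)^2$. For fixed $l$, Cauchy--Schwarz gives
\[
\sum_{t<\theta}\|x_t-x_{\max\{t-l,-1\}}\|^2\le\eta^2l^2\sum_{t<\theta}\|G_t\|^2 .
\]
Therefore $V\le2A+6\cE+6(L/\lambda)^2A\le\kappa^2(A+\cE)$.
\end{proof}

\begin{lemma}\label{lnoise}
On an enlarged probability space, we can write $y_t=x_t+\xi_t+\zeta_t$ on $\{t<\theta\}$ so that, for every measurable $W\ge0$,
\[
\E[1_{t<\theta}W(\xi_t)]\le\E W(\sigma Z),\qquad\E[1_{t<\theta}\|\zeta_t\|^2]\le4\eta^2V .
\]
\end{lemma}

\begin{proof}
Let $v_t=\delta_t/\|\delta_t\|$, or any unit vector if $\delta_t=0$. Let $\alpha_t=\ip{u_t}{v_t}$, and draw an independent standard Gaussian $\alpha_t'$. Then $u_t'=u_t+(\alpha_t'-\alpha_t)v_t$ is standard Gaussian given the past, $\delta_t$ and $a_t$. Moreover,
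\[
a_tu_t=a_tu_t'+\alpha_t(\alpha_t-\alpha_t')\delta_t .
\]
Thus $\hat x_t=x_t+\bar\xi_t+\zeta_t$, where
\[
\bar\xi_t=-\eta\sum_{l<t}a_lu_l',\qquad\zeta_t=-\eta\sum_{l<t}\big[\alpha_l(\alpha_l-\alpha_l')\delta_l-G_l\big].
\]
The factor $\alpha_l(\alpha_l-\alpha_l')$ is independent of $\delta_l$ and the past, with mean $1$ and second moment $4$. By \eqref{lag}, $\zeta_{t\wedge\theta}$ is a martingale with second moment at most $4\eta^2V$.

Put $\xi_t=\bar\xi_t+\sqrt{\sigma^2-\Sigma_t}\,Z_t$ and $W_s(\xi)=\E W(\xi+\sqrt sZ)$. Let
\[
M_t=1\{t\le\theta,\ \Sigma_t\le\sigma^2\}\,W_{\sigma^2-\Sigma_t}(\bar\xi_t).
\]
Given the past and $a_t$, the increment of $\bar\xi_t$ has law $\cN(0,(\Sigma_{t+1}-\Sigma_t)I)$. Hence $\E M_{t+1}\le\E M_t$. The event $\{t<\theta\}$ is decided before $Z_t$ is drawn, so
\[
\E[1_{t<\theta}W(\xi_t)]\le\E M_t\le M_0=\E W(\sigma Z).\qedhere
\]
\end{proof}

\begin{lemma}\label{lrebuild}
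Given the run of the epoch, the point $x^+=\Reb(t)$ satisfies
\[
\E F(x^+)\le F(x_t)+\frac{Q_t}{8\lambda},\qquad\E\|\nabla F(x^+)-\nabla F(x_t)\|^2\le Q_t .
\]
\end{lemma}

\begin{proof}
Write $\gamma_l=g_{j_l}-g_{j_0}$, and let $\alpha_l$ be the coordinate of $u_l$ along $\gamma_l$. Given all $j_l$ and $\alpha_l$, the point $x^+$ is Gaussian. Its mean is $x_t+\zeta$ and its covariance is at most $\Sigma I$, where
\[
x_t+\zeta=-\frac1\lambda\Big(g_{j_0}+\frac1b\sum_l\alpha_l^2\gamma_l\Big),\qquad\Sigma=\frac1{\lambda^2b^2}\sum_l\alpha_l^2\|\gamma_l\|^2 .
\]
We have $\E\|\gamma_l\|^2=2Q_t$, so $\E\Sigma=Q_t/(32d\lambda^2)$. Given $j_0$, the summands are independent and $\zeta$ is centered by \eqref{lag}. Hence $\E\|\zeta\|^2\le3\E\Sigma$.

The condition $\lambda\ge\lambda_*$ gives $kL^2\le d\lambda^2$ and $L\le kL\le d\lambda$. Since $F$ is $2L$-smooth, Lemma~\ref{gauss} yields
\[
\E F(x^+)-F(x_t)\le\Big(\frac{kL+d\lambda}2+3L\Big)\E\Sigma\le4d\lambda\,\E\Sigma=\frac{Q_t}{8\lambda}.
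\]
The same lemma gives $\E\|\nabla f(x^+)-\nabla f(x_t)\|^2\le(6kL^2+6L^2)\E\Sigma\le12d\lambda^2\E\Sigma$. Also $\lambda^2\E\|x^+-x_t\|^2\le4d\lambda^2\E\Sigma$. Twice the sum of these two bounds is $Q_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{framework}]
\emph{One epoch.} Put $\epsilon_1=\Lambda\sigma=\epsilon/60$. By smoothness, $e_t^2\le2D(x_t,\xi_t)+2L^2\|\zeta_t\|^2$. Also $\|x_t-x_0\|^2\le\eta^2N\sum_{l<\theta}\|G_l\|^2$. Definition~\ref{ns} and Lemma~\ref{lnoise} therefore give
\[
\cE\le2N\epsilon_1^2+\frac\Gamma8+\frac{L^2\eta^2N^2}{8nd}A+8L^2\eta^2NV .
\]
We have $N\le nd$ and $L^2\eta^2N\kappa^2\le10^{-4}$. Using Lemma~\ref{lvar} and rearranging,
\begin{equation}\label{err}
\cE\le3N\epsilon_1^2+\Gamma/4+A/8 .
\end{equation}
Since $F$ is $2L$-smooth and $\eta\le1/(4L)$,
\[
F(x_{t+1})\le F(x_t)-\frac\eta2\|\nabla F(x_t)\|^2-\frac\eta4\|G_t\|^2+\frac\eta2e_t^2 .
\]
Sum this over $t<\theta$. By Lemmas~\ref{lvar} and~\ref{lrebuild}, rebuilding adds at most $\eta A/8$ in expectation. With \eqref{err}, we obtain
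\[
\E F(\Reb(\theta))\le F(x_0)-\frac\eta{16}(\Gamma+A)+\frac32\eta N\epsilon_1^2 .
\]

\emph{All epochs.} Let a bar denote the full expectation averaged over the $S$ epochs. Telescoping and the choice of $S$ give $\bar\Gamma+\bar A\le40N\epsilon_1^2$. Hence $\bar\cE\le13N\epsilon_1^2$ and $\bar V\le53\kappa^2N\epsilon_1^2$. For the epoch and index $t$ selected for the output,
\[
\Pr(t\ge\theta)\le\Pr(\Sigma_\theta>\sigma^2/16)\le16\eta^2\bar V/\sigma^2<0.09 .
\]
By Lemmas~\ref{lvar} and~\ref{lrebuild}, the output $x^+$ satisfies
\[
\E[1_{t<\theta}\|\nabla F(x^+)\|^2]\le2(\bar\Gamma+\bar A)/N\le80\epsilon_1^2 .
\]
By Markov's inequality, $\|\nabla F(x^+)\|\le\epsilon/2$ with probability at least $0.82$. Each epoch uses $\cO(nd)$ queries under either option, and $S=\cO(1+\kappa\Lambda\Delta/(\sqrt N\epsilon^2))$. This gives the stated bounds.

\emph{Finite differences.} Run the exact and finite-difference algorithms with the same randomness. Let $\mathcal R$ collect all draws except the thresholds, generated in advance for every possible step. Suppose the two runs have made the same stopping decisions so far. Each point, each $a_t$ and each $\sqrt{\Sigma_t}$ is then a Lipschitz function of earlier such quantities and the probe errors. The Lipschitz constants depend only on $\mathcal R$ and the parameters. Here we use that each $\nabla f_i$ is $L$-Lipschitz and that $s\mapsto\sqrt{\sigma^2-s^2}$ is $1$-Lipschitz on $[0,\sigma/2]$.

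Thus corresponding quantities differ by at most $C(\mathcal R)\mu$, with $C(\mathcal R)$ finite and independent of the instance. Each of the at most $SN$ thresholds separates the runs with conditional probability at most $4C(\mathcal R)\mu/\sigma$. So for small enough $\mu$, independent of the instance, the outputs are within $\epsilon/(4L)$ with probability at least $0.9$. The finite-difference output is then $\epsilon$-stationary with probability at least $0.72$.
\end{proof}

\section*{Appendix B: Proof of Theorem \ref{sensitivity}}

Under A\ref{a2}, the claim follows from $D(x,\xi)\le\frac1n\sum_i\sup_y\|\nabla^2f_i(y)\xi\|^2$. Now assume only A\ref{a1}. The key step is to construct one probability measure that describes all near-stationary points at small information cost.

\begin{lemma}\label{prior}
For every $x_0$, $\rho>0$ and integer $J\ge1$, there is a probability measure $\mathcal P$ such that, for all $x$,
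\[
\KL\big(\cN(x,\rho^2I)\,\|\,\mathcal P\big)\le\frac{\|x-x_0\|^2}{2\cdot4^J\rho^2}+\frac{4\|\nabla F(x)\|^2}{3\lambda^2\rho^2}+\frac{12JkL^2}{\lambda^2}.
\]
\end{lemma}

\begin{proof}
Let $\rho_j=2^{J-j}\rho$. Let $\mathcal P$ be the law of $Y_J$ in the Markov chain
\[
Y_0\sim\cN(x_0,\rho_0^2I),\qquad Y_{j+1}\mid Y_j\sim\cN\big(-\nabla f(Y_j)/\lambda,\ \rho_{j+1}^2I\big).
\]
Compare this chain with independent variables $Y_j\sim\cN(x,\rho_j^2I)$. By data processing and the chain rule, the divergence in the lemma is at most
\[
\frac{\|x-x_0\|^2}{2\rho_0^2}+\sum_{j<J}\frac{\E\|\lambda x+\nabla f(x+\rho_jZ)\|^2}{2\lambda^2\rho_{j+1}^2}.
\]
By Lemma~\ref{gauss}, the $j$th numerator is at most $2\|\nabla F(x)\|^2+6kL^2\rho_j^2$. Summing over $j$ finishes the proof.
\end{proof}

Fix $x$ and $\xi$, and let $Y\sim\cN(x,\rho^2I)$. Compare the gradients at $x$, $Y$, $Y+\xi$ and $x+\xi$ in turn. Two applications of Lemma~\ref{gauss} give
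\[
D(x,\xi)\le3\,\E_YD(Y,\xi)+18kL^2\rho^2 .
\]
The Donsker--Varadhan inequality gives
\[
\E_YD(Y,\xi)\le8L^2\sigma^2\big[\KL(\cN(x,\rho^2I)\|\mathcal P)+\Psi(\xi)\big],\qquad\Psi(\xi)=\log\E_{y\sim\mathcal P}\,e^{D(y,\xi)/(8L^2\sigma^2)}\ge0 .
\]

For fixed $y$, the map $\xi\mapsto D(y,\xi)^{1/2}$ is $L$-Lipschitz. Write $D(y,\sigma Z)^{1/2}=a+U$, where $a$ is its mean. Lemma~\ref{gauss} gives $a^2\le3kL^2\sigma^2$. By Gaussian concentration \citep{blm}, $U$ is sub-Gaussian with variance proxy $L^2\sigma^2$, so $\E e^{U^2/(4L^2\sigma^2)}\le\sqrt2$. Hence
\[
\E e^{D(y,\sigma Z)/(8L^2\sigma^2)}\le\sqrt2\,e^{3k/4}\le e^{2k},
\]
and Jensen's inequality gives $\E\Psi(\sigma Z)\le2k$.

Choose $\rho^2=512L^2\sigma^2/\lambda^2$ and the least $J\ge1$ with $4^J\ge nd$. Combining the preceding bounds with Lemma~\ref{prior}, the coefficient of $\|\nabla F(x)\|^2$ is $1/16$. The coefficient of $\|x-x_0\|^2$ is at most $L^2/(16nd)$. Therefore
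\[
W(\xi)\le24L^2\sigma^2\Big(\frac{12JkL^2}{\lambda^2}+\Psi(\xi)\Big)+18kL^2\rho^2,
\]
and $\E W(\sigma Z)\le CJkL^4\sigma^2/\lambda^2$. \qed

\section*{Appendix C: Proof of Theorem \ref{lower}}

We first build a normalized instance. Its variables are $x\in\R^m$ and a short vector $z$. In $z$, the function has a descent path with $K$ stages, each lowering the value by $\cO(R)$ on average. The continuation of the path at stage $t$ is visible only when $x$ is near a hidden vector $p_t$ of length $R$. Weight decay forces stationary points to have this property, and locating $p_t$ takes $\Omega(m)$ queries.

Let $R=2^{b_0/2}$ and $K=2^{B-b_0}\ge2$ for integers $b_0<B$. Assume $C_0/R\le\lambda\le1$, where $C_0\ge1$ is a large absolute constant. The constants $C$ below do not depend on $C_0$.

\subsection*{The construction}

Fix three smooth scalar functions.
\begin{itemize}
\item $\chi$ is nonincreasing, equals $1$ on $(-\infty,1/16]$, and equals $0$ on $[1/8,\infty)$.
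\item $\varphi$ is odd, satisfies $0\le\varphi'\le1$, is the identity on $[-1,1]$, and is constant on $[2,\infty)$. Thus $|\varphi|\le2$.
\item $\Omega$ is convex, equals $0$ on $(-\infty,1]$, and equals $s-2$ for $s\ge3$.
\end{itemize}

Take a rooted tree whose leaves have height $0$ and whose root has height $B$. Nodes of height $1,\dots,b_0$ have one child, and higher nodes have two. Its $K$ leaves are $\nu_1,\dots,\nu_K$ from left to right. A node $\nu$ of height $b$ has radius $R_\nu=R_b=2^{b/2}$.

The vector $z$ consists of two \emph{registers} in $\R^\ell$ per height, so its dimension is $d_z=2(B+1)\ell$. A right child of a binary node uses the second register of its height. Every other node uses the first. We write $z_\nu$ for the register used by $\nu$.

For each node, draw $w_\nu$ uniformly from the unit sphere of $\R^\ell$. Set $p_1=0$, and draw $p_2,\dots,p_K$ uniformly from the sphere of radius $R$ in $\R^m$. All draws are independent. Put
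\[
\rho_\nu=\|z_\nu/R_\nu-w_\nu\|^2,\qquad\chi_\nu=\chi(\rho_\nu).
\]
The \emph{test} at $\nu$ combines two functions $X$ and $Y$:
\[
\mathsf T_\nu[X,Y]=(1-\chi_\nu)X+\chi_\nu Y+R_\nu\varphi(8\rho_\nu).
\]
We call its last term the \emph{latch}. The \emph{pull} of an internal node is $q_\nu=R_\nu\varphi(\rho_\nu/16)$. The pull of a leaf is
\[
q_{\nu_t}=\chi(\|x-p_t\|^2/R^2)\,\varphi(\rho_{\nu_t}/16).
\]

Let $D_0=2$. Let $D_b=D_{b-1}+4R_b$ for $1\le b\le b_0$, and $D_b=2D_{b-1}+6R_b$ for $b>b_0$. For a node $\nu$ of height $b$, define
\[
h_\nu=\begin{cases}
q_\nu&\text{if $\nu$ is a leaf},\\
\mathsf T_\alpha[h_\alpha+2R_b,\ q_\nu]&\text{if $\nu$ has one child $\alpha$},\\
\mathsf T_\alpha\big[h_\alpha+D_{b-1}+4R_b,\ \mathsf T_\beta[h_\beta+2R_b,\ q_\nu]\big]&\text{if $\nu$ has left child $\alpha$ and right child $\beta$}.
\end{cases}
\]
Finally, let $h=\mathsf T_{\rm root}[h_{\rm root},0]$. By induction $0\le h_\nu\le D_b$, and $X\ge Y\ge0$ in every test. Summing the recursion gives $D_b\le CR_b$ for $b\le b_0$ and $D_b\le CR\,2^{b-b_0}$ for $b\ge b_0$. In particular, $D_b\le CR_b^2$ and $0\le h\le CRK$.

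Let $\omega_\nu(z)$ be the coefficient of $h_\nu$ in $h$. Thus $\omega_{\rm root}=1-\chi_{\rm root}$, and the children of a binary node have
\[
\omega_\alpha=\omega_\nu(1-\chi_\alpha),\qquad\omega_\beta=\omega_\nu\chi_\alpha(1-\chi_\beta).
\]
Write $\omega_t$ for the coefficient of the ancestor of $\nu_t$ at height $b_0$. These coefficients are nonnegative and sum to at most $1$. Define
\[
P(z)=\sum_t\omega_t(z)p_t,\qquad\Phi(z)=\sum_{j}\Big[R_j\Omega(s_j)+\frac\lambda2R_j^2\Omega(s_j)^2\Big],\quad s_j=\frac{\|z_j\|}{R_j},
\]
where $j$ runs over registers and $R_j$ is the radius at the height of $j$. The hard function is
\begin{equation}\label{hard}
f(x,z)=h(x,z)+\Phi(z)-\frac\lambda2\|z\|^2+\frac\lambda2\|P(z)\|^2-3R^2\sum_t\omega_t(z)\,\varphi\Big(\frac{\lambda\ip{p_t}x}{3R^2}\Big).
\end{equation}
Let $F=f+\frac\lambda2(\|x\|^2+\|z\|^2)$. When $\|x\|\le3R$, every argument of $\varphi$ in the last sum lies in $[-1,1]$, so
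\begin{equation}\label{inside}
F=h+\Phi+\frac\lambda2\|x-P(z)\|^2 .
\end{equation}
When $\|x\|>3R$, we have $F\ge\frac\lambda2\|x\|^2-\lambda R\|x\|\ge0$. Hence $F\ge0$ everywhere. Since $P(0)=p_1=0$, the gap at the origin is at most $CRK$.

\subsection*{Properties of the construction}

\begin{lemma}\label{smooth}
Let $k_0=d_z+m/R^2$. There is an absolute constant $C_1$ such that every function \eqref{hard} satisfies the inequalities of A\ref{a1} and A\ref{a2} with $(L,k)=(C_1,k_0)$. Moreover, $|v^\top\nabla^2f\,v|\le C_1(\|v_z\|^2+\lambda^2\|v_x\|^2)$ for every $v=(v_x,v_z)$.
\end{lemma}

\begin{proof}
Let $\partial$ denote differentiation along $v$. Let $\zeta_b$ be the norm of the part of $v_z$ at height $b$, with $\|v_x\|/R$ added to $\zeta_0$. Set $\zeta_{-1}=\zeta_{B+1}=0$. At height $b$ we have $|\partial\chi_\nu|\le C\zeta_b/R_b$ and $|\partial^2\chi_\nu|\le C\zeta_b^2/R_b^2$. Pulls and latches obey the same bounds multiplied by $R_b$.

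Let $U_b$ and $U_b'$ be the suprema of $|\partial h_\nu|$ and $|\partial^2h_\nu|$ at height $b$. Regard $h$ as having height $B+1$, and set $U_{-1}=U'_{-1}=0$. Apart from its latch, each test is a convex combination of functions bounded by $CR_b^2$. The product rule gives
\begin{align*}
U_b&\le U_{b-1}+CR_b(\zeta_{b-1}+\zeta_b),\\
U_b'&\le U_{b-1}'+C(\zeta_{b-1}+\zeta_b)^2+C\zeta_{b-1}U_{b-1}/R_b .
\end{align*}
Thus $U_b/R_b\le C\sum_{a\le b}2^{(a-b)/2}\zeta_a$. Summing the second recursion and using $2\zeta_a\zeta_b\le\zeta_a^2+\zeta_b^2$, we get
\begin{equation}\label{hh}
|\partial^2h|\le C(\|v_z\|^2+\|v_x\|^2/R^2).
\end{equation}

Next, let $\Xi_b$ and $\Xi_b'$ be the sums of $|\partial\omega_\nu|$ and $|\partial^2\omega_\nu|$ over nodes of height $b\ge b_0$. Set $\Xi_{B+1}=\Xi'_{B+1}=0$. The factors passed to the children are nonnegative and sum to at most $1$. Therefore
\[
\Xi_b\le\Xi_{b+1}+C\|v_z\|/R_b,\qquad\Xi_b'\le\Xi_{b+1}'+C\,\Xi_{b+1}\|v_z\|/R_b+C\|v_z\|^2/R_b^2 .
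\]
Summing these geometric series gives
\begin{equation}\label{weights}
\sum_t|\partial\omega_t|\le C\|v_z\|/R,\qquad\sum_t|\partial^2\omega_t|\le C\|v_z\|^2/R^2 .
\end{equation}
In particular, $\|\partial P\|\le C\|v_z\|$ and $\|\partial^2P\|\le C\|v_z\|^2/R$. So the second derivatives of $\frac\lambda2\|P\|^2$, $\Phi$ and $\frac\lambda2\|z\|^2$ are bounded in absolute value by $C\|v_z\|^2$.

Put $\psi=\max_t|\ip{p_t}{v_x}|/R$. By \eqref{weights}, the second derivative of the last term of \eqref{hard} is bounded by $C(\|v_z\|+\lambda\psi)^2$. Altogether,
\[
|v^\top\nabla^2f\,v|\le C\|v\|_\circ^2,\qquad\|v\|_\circ^2:=\|v_z\|^2+\|v_x\|^2/R^2+\lambda^2\psi^2 .
\]
Since $\psi\le\|v_x\|$ and $1/R\le\lambda\le1$, this proves the last claim and bounds the operator norm.

Polarization gives $|u^\top\nabla^2f\,v|\le C\|u\|_\circ\|v\|_\circ$, so $\|\nabla^2f\,v\|\le C\|v\|_\circ$ at every point. Also $\E\|Z\|_\circ^2\le k_0+C\log K\le Ck_0$. This proves A\ref{a2}.

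For the trace norm, consider the $xx$ block of the Hessian. By \eqref{hh}, $h$ contributes at most $Cm/R^2$. The last term of \eqref{hard} contributes at most $C\sum_t\omega_t\lambda^2\|p_t\|^2/R^2\le C$. The rest of the Hessian has rank at most $2d_z$ and bounded operator norm.
\end{proof}

\begin{lemma}\label{nostat}
For a sufficiently small absolute constant $\epsilon_0$ and sufficiently large $C_0$, every point with $\rho_{\rm root}\ge1/4$ has $\|\nabla F\|>\epsilon_0$.
\end{lemma}

\begin{proof}
Suppose that $\|\nabla F\|\le\epsilon_0\le1$. The variable $x$ enters $h$ only through leaf pulls, whose coefficients sum to at most $1$. Hence $\|\nabla_xh\|\le C/R$. The $x$-gradient of $F$ then gives $\lambda\|x\|\le\lambda R+\epsilon_0+C/R$. Since $R\ge\lambda R\ge C_0$, we get $\|x\|\le2R$, and \eqref{inside} holds nearby. Consequently $\lambda\|x-P\|\le\epsilon_0+C/R$. By \eqref{weights}, for small $\epsilon_0$ and large $C_0$,
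\begin{equation}\label{contra}
\|x-P\|<R/4,\qquad\|\nabla_z(h+\Phi)\|\le\epsilon_0+C(\epsilon_0+C/R)<1/23 .
\end{equation}

Now walk through the formula for $h$. At a test $\mathsf T_\nu[X,Y]$, enter $X$ if $\rho_\nu>1/8$, enter $Y$ if $\rho_\nu<1/16$, and stop otherwise. The walk enters $h_{\rm root}$. It therefore ends at the test or the pull of some node $\nu$, and no register is tested twice along the way. Near the given point, $h$ equals this final expression plus a constant and the latches of the tests passed.

Differentiate along the direction $v=R_\nu w_\nu-z_\nu$ in the register of $\nu$. Then $\|v\|=R_\nu\sqrt{\rho_\nu}$ and $\partial\rho_\nu=-2\rho_\nu$. Locally, this register enters $h$ only through $\chi_\nu$, the latch of $\nu$ and the pull $q_\nu$. Each contributes a nonpositive derivative. For $\chi_\nu$ this follows from $X\ge Y$, and for $q_\nu$ from the nonnegativity of its coefficient. The corresponding summand of $\Phi$ is convex and vanishes at $R_\nu w_\nu$. So $\partial\Phi\le-R_\nu\Omega(s)$, where $s=\|z_\nu\|/R_\nu$. There are three cases.
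\begin{itemize}
\item The walk ends at a test. Then $\rho_\nu\in[1/16,1/8]$, and the latch contributes $-16R_\nu\rho_\nu\le-4\|v\|$.
\item The walk ends at $q_\nu$ and $\rho_\nu\le16$. Then $\rho_\nu>1/8$. If $\nu=\nu_t$ is a leaf, then $\omega_t=1$ and $P=p_t$, so its factor $\chi(\|x-p_t\|^2/R^2)$ equals $1$ by \eqref{contra}. Thus the pull contributes $-R_\nu\rho_\nu/8\le-\|v\|/23$.
\item The walk ends at $q_\nu$ and $\rho_\nu>16$. Then $s>3$, and $\partial\Phi\le-R_\nu(s-2)\le-R_\nu(s+1)/4\le-\|v\|/4$.
\end{itemize}
Each case contradicts \eqref{contra}.
\end{proof}

\begin{lemma}\label{hide}
Let $m\ge8$, $\ell\ge4$ and $q=\lfloor m/8\rfloor$. An algorithm making fewer than $(K-1)q$ queries to \eqref{hard} outputs a point with $\rho_{\rm root}<1/4$ with probability at most
\[
K^2(B+1)\,q\,2^{-\ell/4}+K2^{-m/4}.
\]
\end{lemma}

\begin{proof}
Fix the algorithm's randomness. Count its output as a query, and pad the run to $K-1$ blocks of $q$ queries, indexed by $t=2,\dots,K$. Let $\prec$ be the post-order of the tree, so that the root is last. Call a point \emph{$t$-blind} if $\|x-p_t\|\ge R/2$ and $\rho_\nu\ge1/4$ for all $\nu\succeq\nu_t$.

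At a $t$-blind point, $q_{\nu_t}=0$. For every $\nu\succeq\nu_t$, we also have $\chi_\nu=0$, and the latch is a known constant. The coefficient of each pull other than the first has the factor $\chi_{\nu'}$, where $\nu'$ is the post-order predecessor of its node. Likewise, for $t'>1$, the weight $\omega_{t'}$ has the factor belonging to the predecessor of $\nu_{t'}$. Hence all pulls after $\nu_t$ have coefficient zero, and $\omega_{t'}=0$ for $t'>t$.

Let $f^{(t)}$ be the formula \eqref{hard} with these substitutions made everywhere. It agrees with $f$ at $t$-blind points. It involves no $w_\nu$ with $\nu\succeq\nu_t$, and no $p_{t'}$ with $t'>t$. Since $\|p_t\|=R$, its value at $(x,z)$ depends on $p_t$ only through the two numbers
\[
\ip{p_t}x\qquad\text{and}\qquad\Big\langle p_t,\ \sum_{t'<t}\omega_{t'}(z)p_{t'}\Big\rangle .
\]

Consider the modified run in which block $t$ is answered by $f^{(t)}$. A query in this block is independent of each $w_\nu$ with $\nu\succeq\nu_t$. By Lemma~\ref{sphere}, it has $\rho_\nu<1/4$ with probability at most $2^{-\ell/4}$. Earlier blocks do not depend on $p_t$. Conditionally on all other draws, block $t$ makes $2q\le m/4$ adaptive linear measurements of $p_t$. By Lemma~\ref{sphere}, it comes within $R/2$ of $p_t$ with probability at most $2^{-m/4}$.

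There are at most $K(B+1)$ nodes. By a union bound, except with the stated probability, every query in every block $t$ is $t$-blind. In that case the modified and true runs coincide, and the output has $\rho_{\rm root}\ge1/4$.
\end{proof}

\subsection*{Completing the proof}

We now return to the parameters of Theorem~\ref{lower}, and write $\bar\lambda$ for the normalized weight decay.

First take $f(x)=-\lambda\ip px$, with $p$ uniform on the sphere of radius $4\epsilon/\lambda$. Its Hessian is zero, and the gap at the origin is $8\epsilon^2/\lambda\le\Delta$. An $\epsilon$-stationary point lies within $\|p\|/4$ of $p$. Lemma~\ref{sphere} therefore gives a lower bound $\Omega(d)$.

Next put $\alpha=L/C_1$ and $\bar\lambda=\lambda/\alpha$, which is at most $1$ if $c\le1/C_1$. Let $R$ be the least power of $\sqrt2$ with
\[
R\ge\max\{C_0/\bar\lambda,\ \sqrt{2d/k}\}.
\]
Since $1/R=\Omega(\min\{\lambda/L,\sqrt{k/d}\})$, it remains to prove a lower bound $\Omega(dT/R)$. If $\epsilon_0^2T/(C_1^2R)<2$, this follows from the bound $\Omega(d)$. Otherwise, let $K$ be the largest power of two not exceeding $\epsilon_0^2T/(C_1^2R)$. Here we have enlarged $C_1$ so that the normalized gap is at most $C_1RK$.

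Then $B=\cO(\log T)$. Choose $\ell=\Theta(\log(dT))$ with a sufficiently large constant, and let $m=d-d_z$. The hypothesis on $k$ gives $d_z\le k/2$. Hence $m\ge d/2\ge\ell$ and $k_0\le k$, and the probability in Lemma~\ref{hide} is at most $1/2$.

Use the black box $y\mapsto\alpha\beta^2f(y/\beta)$, with $f$ as in \eqref{hard} and $\beta=\epsilon/(\alpha\epsilon_0)$. By Lemma~\ref{smooth}, it satisfies A\ref{a1} and A\ref{a2} with parameters $(L,k)$. With weight decay $\lambda$, its gap is at most $\alpha\beta^2C_1RK\le\Delta$. By Lemmas~\ref{nostat} and~\ref{hide}, any algorithm making fewer than
\[
(K-1)\lfloor m/8\rfloor=\Omega(dT/R)
\]
queries succeeds with probability at most $1/2$ on some such instance.

Finally, Lemma~\ref{smooth} provides the fixed diagonal envelope with entries $L$ on $z$ and $L\bar\lambda^2$ on $x$. Its trace is at most $kL$ when $\lambda\le\lambda_*/(\sqrt2\,C_1)$. \qed

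\begin{proof}[Proof of Corollary~\ref{others}]
The hard functions have gradient norm at most some $G$ that depends only on the parameters. Indeed, $\Phi-\frac\lambda2\|z\|^2$ has bounded gradient, and so does every other term of \eqref{hard}. The transformations below preserve A\ref{a1}, A\ref{a2} and the query count. Let $s$ be sufficiently large.

For the elastic net, use $f(y-s\mathbf1)-(\lambda s+\lambda_1)\ip{\mathbf1}y$ and start at $s\mathbf1$. Up to a constant, the objective is
\[
F(y-s\mathbf1)+\lambda_1\big(\|y\|_1-\ip{\mathbf1}y\big),
\]
so the gap is at most $\Delta$. If $y_j\le0$, the $j$th coordinate of every subgradient is at most $G-\lambda s<-\epsilon$. Thus every $\epsilon$-stationary point has positive coordinates and satisfies $\|\nabla F(y-s\mathbf1)\|\le\epsilon$.

For the ball of radius $s$ in $\R^{d+1}$, use $f(y)-\lambda st$ and start at $(0,s)$. On the ball, $t\le s-\|y\|^2/(2s)$, so the gap is at most $\Delta$. An $\epsilon/2$-stationary point lies on the boundary and has a multiplier $\gamma\ge0$ with
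\[
\|(\nabla f(y)+\gamma y,\ \gamma t-\lambda s)\|\le\epsilon/2 .
\]
This implies $|\gamma-\lambda|\le(G+\epsilon)/s$ and $\gamma\|y\|\le G+\epsilon$. For large $s$ we get $\|(\gamma-\lambda)y\|\le\epsilon/2$, and so $\|\nabla F(y)\|\le\epsilon$.
\end{proof}

\section*{Appendix D: Auxiliary Lemmas}

\begin{lemma}\label{gauss}
Let $\phi$ be $C^2$ with $\|\nabla^2\phi\|\le L$ and $\|\nabla^2\phi\|_*\le\tau$ everywhere. If $\xi$ is a centered Gaussian vector with covariance at most $\sigma^2I$, then for all $y$,
\[
|\E\phi(y+\xi)-\phi(y)|\le\tau\sigma^2/2,\qquad\E\|\nabla\phi(y+\xi)-\nabla\phi(y)\|^2\le3\tau L\sigma^2 .
\]
\end{lemma}

\begin{proof}
The first bound follows from $\frac{d}{dt}\E\phi(y+\sqrt t\,\xi)=\frac12\E\operatorname{tr}\big(\mathrm{Cov}(\xi)\nabla^2\phi(y+\sqrt t\,\xi)\big)$.

Thus $\psi=\E\phi(\cdot+\xi)-\phi$ is $2L$-smooth and bounded by $\tau\sigma^2/2$ in absolute value. A central difference of radius $s$ gives $\|\nabla\psi\|\le\tau\sigma^2/(2s)+Ls$. Optimizing over $s$ yields $\|\nabla\psi\|^2\le2\tau L\sigma^2$, which bounds the squared bias. By the Gaussian Poincar\'e inequality \citep{blm}, the variance is at most $\sigma^2\sup\|\nabla^2\phi\|_F^2\le\tau L\sigma^2$.
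\end{proof}

\begin{lemma}\label{sphere}
Let $p$ be uniform on the sphere of radius $R$ in $\R^m$. Suppose $v_1,\dots,v_a$, with $a\le m/4$, are chosen adaptively, and $\ip p{v_l}$ is revealed after each choice. Then $\Pr(\min_l\|v_l-p\|<R/2)\le2^{-m/4}$.
\end{lemma}

\begin{proof}
Orthonormalize the queries as they arrive, using a new orthogonal direction whenever one is redundant. Given the earlier coordinates, the rest of $p$ is uniform on a sphere in the orthogonal complement. So the $a$ measured coordinates have the law of the first $a$ coordinates of $p$. On the event in question, their squares sum to more than $3R^2/4$. Let $X$ and $Y$ be independent chi-squared variables with $a$ and $m-a$ degrees of freedom. The probability is at most
\[
\Pr(X>3Y)\le\E e^{(X-3Y)/4}=2^{a/2}(5/2)^{-(m-a)/2}\le2^{-m/4}.\qedhere
\]
\end{proof}

\end{document}
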